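# The Attainable Efficiency Bound for Causal Excursion Effects with a General Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal excursion effects (CEEs) are the main estimands in micro-randomized trials. Cheng, Bell and Qian derived their efficiency bound for the identity and log links under two working assumptions on serial dependence. We derive the information bound for every smooth link without these assumptions. We then show that for links such as the logit, the best attainable variance can be strictly larger than this bound, and we determine it exactly. Suppose the moderator at decision point $t$ has dimension $d_t$ and the untreated mean has Hölder smoothness $\alpha_t$. The smallest variance of a uniformly regular estimator is the information bound computed from only the decision points with $\alpha_t>d_t/4$. This holds under arbitrary carryover and feedback, and includes the boundary $\alpha_t=d_t/4$. A closed-form estimator attains this variance and gives uniformly valid confidence intervals. Even without uniformity, an estimator that reaches the full information bound at every law exists if and only if $\alpha_t>d_t/4$ for all $t$.

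## 1 Introduction

Mobile health programs prompt the same person many times, and a micro-randomized trial (MRT) evaluates them by randomizing at each opportunity. The usual target is the causal excursion effect (CEE). It contrasts the mean proximal outcomes with and without treatment on the scale of a link function, given selected moderators and averaged over the rest of the history (Boruvka et al., 2018; Qian et al., 2021).

Cheng, Bell and Qian (2026, Theorem 3.1) gave a semiparametric efficiency bound for a parametric CEE model. Their result has two restrictions. The link must be the identity or the logarithm, which excludes odds ratios. In addition, two working assumptions rule out delayed effects and correlation between the estimating functions at different decision points. They leave both extensions open.

We remove both restrictions. With a general link, however, the information bound need not be attainable, and most of this paper concerns the bound that replaces it. Our results are as follows.

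1. We obtain the efficient score and the information $J$ for every smooth link under arbitrary serial dependence (Theorem 3.1).
2. Let $\mathcal S=\{t:\alpha_t>d_t/4\}$, and let $J_{\mathcal S}$ be the information from the model restrictions at these decision points alone. For the logit, probit, complementary log-log and other curved links, no uniformly regular estimator has asymptotic variance below $J_{\mathcal S}^{-1}$ (Theorem 3.5).
3. A closed-form estimator is uniformly regular with variance $J_{\mathcal S}^{-1}$ (Theorem 3.7). It needs no density for the moderators and no smoothness of any regression on the full history.
4. The full bound $J^{-1}$ can be attained at every law exactly when $\mathcal S$ contains every decision point (Corollary 4.2).

Several ideas come from earlier work. Chamberlain (1992) treated nested conditional moment restrictions. Hristache and Patilea (2011) characterized the bound for non-nested restrictions as a limit, and approximated the efficient score by backfitting. The special status of the identity and log links is due to Gail et al. (1984) and Neuhaus and Jewell (1993). Robins and Rotnitzky (2004) showed that logistic structural mean models lack unbiased estimating functions even under known randomization.

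Ritov and Bickel (1990) showed that information bounds can be unattainable, and Robins and Ritov (1997) argued for bounds that respect uniformity. The number $d/4$ is familiar from the estimation of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995) and from higher-order influence functions (Robins et al., 2008, 2009; Zhang et al., 2026). There it marks a change in the rate of convergence. Here the rate can remain $n^{-1/2}$ while the optimal variance changes.

Section 2 sets up the model. Section 3 gives the two bounds and the estimator, and Section 4 treats pointwise efficiency. Section 5 works through an example, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Notation and Definition

### 2.1 Data from an MRT

We observe $n$ independent trajectories $(X_1,A_1,Y_2,\dots,X_T,A_T,Y_{T+1})$ with law $P$, and $T$ is fixed. The Euclidean covariate $X_t$ includes an availability indicator $I_t$. The treatment $A_t$ is binary, and $Y_{t+1}$ is the proximal outcome. The history $H_t$ contains everything observed before $A_t$. The randomization probability $p_t=P(A_t=1\mid H_t)$ is a known function, equal to zero when $I_t=0$.

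The moderator $S_t$ is a function of $H_t$. Moderators at different times need not be nested. Write
$$
\mathbb E_t(\cdot)=\mathbb E(\cdot\mid S_t,I_t=1),\qquad \nu_t(\cdot)=P(S_t\in\cdot\,,I_t=1).
$$
We use $\mathbb P_n$ for the sample average, $\|\cdot\|$ for an $L_2$ norm, $[T]=\{1,\dots,T\}$ and $x^{\otimes2}=xx^\top$. Positive constants $c,C$ may change between lines and never depend on $n$.

### 2.2 The CEE Model with a General Link

For $a\in\{0,1\}$, let $m_{at}(S_t)=\mathbb E_t\{\mathbb E(Y_{t+1}\mid H_t,A_t=a)\}$. Under the usual causal assumptions for MRTs, this is the moderated mean outcome when the trial's policy is followed before $t$ and treatment $a$ is given at $t$. The CEE model is
$$
g(m_{1t})-g(m_{0t})=\gamma_t(S_t;\beta),\qquad t\in[T],\quad\beta\in\mathbb R^p. \tag{1}
$$
Let $f_t=\partial_\beta\gamma_t$ at the true $\beta$. For $\mathcal D\subset[T]$, put $\Gamma_{\mathcal D}=\sum_{t\in\mathcal D}\int f_t^{\otimes2}d\nu_t$.

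**Assumption 2.1.** The law $P$ satisfies (1), and for some $\tau,\kappa>0$:

- (i) $\tau\le p_t\le1-\tau$ when $I_t=1$;
- (ii) $Y_{t+1}\in[0,1]$, and $g$ is infinitely differentiable on $(0,1)$ with $g'>0$;
- (iii) $\sigma_{at}^2:=\mathbb E_t\{\mathrm{Var}(Y_{t+1}\mid H_t,A_t=a)\}\ge\kappa$;
- (iv) $\gamma_t$ has bounded first and second derivatives in $\beta$ near the truth, and $\Gamma_{[T]}\succeq\kappa\,\mathrm{Id}$.

Parts (ii) and (iii) imply $m_{at}\in[\kappa,1-\kappa]$. Nothing is assumed about carryover, feedback or serial correlation.

Put $v=1/g'$ and $F(m,\gamma)=g^{-1}\{g(m)+\gamma\}$, so that (1) reads $m_{1t}=F(m_{0t},\gamma_t)$. We have $\partial_\gamma F=v(F)$ and $\partial_mF=v(F)/v(m)$. Define the *curvature*
$$
\chi_t:=\partial_m^2F(m_{0t},\gamma_t)=\frac{v(m_{1t})\{v'(m_{1t})-v'(m_{0t})\}}{v(m_{0t})^2}. \tag{2}
$$
It vanishes for all pairs of means exactly when $v$ is affine, as for the identity and log links. For the logit, probit and complementary log-log links, $v'(m)$ equals $1-2m$, $-\Phi^{-1}(m)$ and $1+\log(1-m)$ respectively. These are strictly monotone, so $\chi_t\neq0$ wherever the effect is nonzero.

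## 3 Efficient Estimation of CEE with a General Link

### 3.1 The Information Bound Without Working Assumptions

On $\{I_t=1\}$, let $Z_{1t}=A_tY_{t+1}/p_t$ and $Z_{0t}=(1-A_t)Y_{t+1}/(1-p_t)$, and set both to zero otherwise. Then $\mathbb E_tZ_{at}=m_{at}$. Linearizing (1) gives the residual
$$
\rho_t=I_t\{g'(m_{1t})(Z_{1t}-m_{1t})-g'(m_{0t})(Z_{0t}-m_{0t})\}.
$$
Let $\mathcal H=\bigoplus_tL_2(\nu_t)$, with inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal H_{\mathcal D}$ be the subspace with $h_t=0$ for $t\notin\mathcal D$. For $h\in\mathcal H$ and square-integrable functions $q_t(H_t)$, define
$$
W(h,q)=\sum_th_t(S_t)\rho_t-\sum_t(A_t-p_t)q_t(H_t).
$$
With $\xi=W(h,0)$, define also
$$
Bh=\xi-\sum_{u=1}^T\{\mathbb E(\xi\mid H_u,A_u)-\mathbb E(\xi\mid H_u)\}. \tag{3}
$$
This is the usual projection away from the treatment scores, which Cheng et al. (2026) also use. We keep all of its cross-time terms.

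A *submodel* is a path $(P_\epsilon,\beta_\epsilon)$ through $(P,\beta)$ that satisfies (1) and has the given randomization probabilities. We require that $P_\epsilon\ll P$, that $P_\epsilon$ is differentiable in quadratic mean at zero, that $\beta_\epsilon$ is differentiable at zero, and that the moderated means stay in a compact subset of $(0,1)$.

**Theorem 3.1 (Information bound).** *Suppose Assumption 2.1 holds.*

*(a) We have $c\|h\|\le\|Bh\|\le C\|h\|$, with constants depending only on $T,\tau,\kappa,g$. For each $\mathcal D\subset[T]$ there is a unique $h^{\mathcal D}\in\mathcal H_{\mathcal D}^p$ such that $\psi_{\mathcal D}=Bh^{\mathcal D}$ solves*
$$
\mathbb E_t(\psi_{\mathcal D}\,\rho_t)=f_t,\qquad t\in\mathcal D. \tag{4}
$$
*The matrix $J_{\mathcal D}=\mathbb E\psi_{\mathcal D}^{\otimes2}$ satisfies $c\,\Gamma_{\mathcal D}\preceq J_{\mathcal D}\preceq C\,\Gamma_{\mathcal D}$ and, for $b\in\mathbb R^p$,*
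$$
b^\top J_{\mathcal D}b=\sup_{h\in\mathcal H_{\mathcal D},\,q}\{2\langle h,f^\top b\rangle-\mathbb EW(h,q)^2\}. \tag{5}
$$

*(b) Write $\psi=\psi_{[T]}$ and $J=J_{[T]}$. The efficient influence function for $\beta$ is $J^{-1}\psi$, and the information bound is $J^{-1}$.*

**Remark 3.2 (A case with a closed form).** Suppose $\mathbb E(\rho_t\mid H_t)=0$ for all $t$, and let $\phi_t=\rho_t-\mathbb E(\rho_t\mid H_t,A_t)$. Then $Bh=\sum_th_t\phi_t$ is a sum of martingale differences, and (4) gives
$$
h_t^{\mathcal D}=\frac{f_t}{\mathbb E_t\phi_t^2}\quad(t\in\mathcal D),\qquad J_{\mathcal D}=\sum_{t\in\mathcal D}\int\frac{f_t^{\otimes2}}{\mathbb E_t\phi_t^2}\,d\nu_t. \tag{6}
$$
For the identity and log links, the supposition is the moment condition in (C3) of Cheng et al. (2026), and (6) recovers their information matrix.

### 3.2 The Attainable Bound

From now on, $S_t\in[0,1]^{d_t}$ and $\gamma_t=f_t(S_t)^\top\beta$, where the $f_t$ are known and infinitely differentiable. A fully marginal effect has $d_t=0$.

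For $\alpha>0$, put $j=\lceil\alpha\rceil-1$. Let $\|m\|_{(\alpha)}$ be the maximum of the supremum norms of the derivatives of $m$ of orders $0,\dots,j$ and the $(\alpha-j)$-Hölder constants of those of order $j$.

**Definition 3.3.** Fix $\alpha_1,\dots,\alpha_T,L>0$. The class $\mathcal P$ consists of the laws satisfying Assumption 2.1 whose means have versions $m_{at}:[0,1]^{d_t}\to[\kappa,1-\kappa]$ that obey (1) everywhere and satisfy $\|m_{0t}\|_{(\alpha_t)}\le L$. A law is *interior* if it belongs to this class for some smaller $L$ and larger $\kappa$. The set of *smooth decision points* is
$$
\mathcal S=\{t\in[T]:\alpha_t>d_t/4\}.
$$

Restricting the model to $\mathcal P$ leaves the information bound unchanged at interior laws, as shown in Appendix A. We write $P_n\to P$ when $P_n\ll P$ and $\|dP_n/dP-1\|_\infty\to0$. Neighborhoods refer to this convergence.

**Definition 3.4.** An estimator $\hat\beta$ is *uniformly regular* at $P$, with limit $\Xi$, if $\sqrt n\{\hat\beta-\beta(P_n)\}$ converges in distribution to $\Xi$ under $P_n$ for every sequence $P_n\to P$ in $\mathcal P$.

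This is a local version of uniform regularity in Bickel et al. (1993). It holds whenever a normal approximation is valid uniformly over $\mathcal P$ with a variance that is continuous in $P$.

**Theorem 3.5 (Lower bound).** *Let $P$ be interior. For each $t\notin\mathcal S$, suppose that $\nu_t$ has a bounded Lebesgue density and that $\chi_t\ne0$ $\nu_t$-almost everywhere. If an estimator is uniformly regular at $P$ with limit $\Xi$, then $J_{\mathcal S}$ is nonsingular and*
$$
\mathrm{Var}(a^\top\Xi)\ge a^\top J_{\mathcal S}^{-1}a\qquad\text{for all }a\in\mathbb R^p.
$$
*In particular, no such estimator exists when $\mathcal S$ is empty.*

*If $v'$ is strictly monotone and the first coordinate of every $f_t$ is $1$, the condition on $\chi_t$ can be dropped for estimators that are uniformly regular throughout a neighborhood of $P$.*

**Remark 3.6 (Why information is lost).** Add to $m_{0t}$ a rapid random oscillation of size $n^{-1/4}$, and move $m_{1t}$ so that (1) still holds. Because of curvature, the averages of the two means violate (1) by an amount of order $n^{-1/2}$. When $\alpha_t\le d_t/4$, the oscillation can be fast enough that the data essentially reveal only these averages. An estimator must then tolerate local violations of (1) at $t$, so it cannot use that restriction. Under feedback, the oscillation also disturbs all later moderated means. Lemma A.1 repairs them exactly, in a way that commutes with averaging.

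### 3.3 An Estimator Achieving the Attainable Bound

Put $\Lambda=\log n$ and $K=\max(p,\lceil\log\log n\rceil)$. Choose $\kappa_n\downarrow0$ so slowly that, for large $n$, $g$ and its first three derivatives are bounded by $K$ on $[\kappa_n,1-\kappa_n]$.

*Local fits.* Given a subsample, a time $t$ and a number $k$, cut $[0,1]^{d_t}$ into $\lceil k^{1/d_t}\rceil^{d_t}$ equal cubes, using one cell if $d_t=0$. For a point $x$, consider the $N(x)$ available individuals in the subsample whose $S_t$ lies in the cell of $x$. Among weights on these individuals satisfying
$$
\sum_i\omega_i(x)\pi(S_{t,i})=\pi(x)\quad\text{for all polynomials $\pi$ of degree at most }\lfloor d_t/4\rfloor,
$$
take those that minimize $\lambda(x)=\sum_i\omega_i(x)^2$. Set $\lambda(x)=\infty$ if there are none. The local fit of $m_{at}(x)$ is $\sum_i\omega_i(x)Z_{at,i}$. It *accepts* $x$ if
$$
\lambda(x)\le\Lambda\min\Big\{\frac kn,\frac1{N(x)+1}\Big\}. \tag{7}
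$$

*Instruments.* Fix a uniformly bounded sequence $(h^j,q^j)$, with $h^j_t=0$ for $t\notin\mathcal S$. For $j\le p$, let $q^j=0$ and let $h^j_t$ be the $j$th coordinate of $f_t$ for $t\in\mathcal S$. Require the span to be $L_2$-dense among all pairs $(h,q)$ with $h\in\mathcal H_{\mathcal S}$, under every law. Indicators of rational rectangles, placed in one component at a time, suffice.

**Algorithm 1.**

*Step 1.* Split the individuals into four folds whose sizes differ by at most one, indexed modulo 4. For individuals in fold $j$ and each $t\in\mathcal S$, compute:

- a pilot fit $\hat m_{at}$ from fold $j+1$ with $k=n^{2/3}/\Lambda^3$, clipped to $[\kappa_n,1-\kappa_n]$;
- fits $\tilde m^{(1)}_{at}$ and $\tilde m^{(2)}_{at}$ from folds $j+2$ and $j+3$ with $k=n/\Lambda^3$.

Set $w_t=1$ if $I_t=1$ and all three fits accept $S_t$. Otherwise set $w_t=0$.

*Step 2.* When $w_t=1$, put $y_l=\tilde m_{at}^{(l)}-\hat m_{at}$ and
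$$
\hat G_{at}=g(\hat m_{at})+g'(\hat m_{at})(Z_{at}-\hat m_{at})+\tfrac12g''(\hat m_{at})\{(Z_{at}-\hat m_{at})(y_1+y_2)-y_1y_2\}.
$$

*Step 3.* Form the vector $\hat\Psi(b)\in\mathbb R^K$ with entries
$$
\hat\Psi_j(b)=\sum_{t\in\mathcal S}w_th_t^j(\hat G_{1t}-\hat G_{0t}-f_t^\top b)-\sum_t(A_t-p_t)q_t^j.
$$
Let $\tilde\beta$ solve the first $p$ equations of $\mathbb P_n\hat\Psi(b)=0$. Put $\hat M=-\mathbb P_n\partial_b\hat\Psi$ and $\hat\Omega=\mathbb P_n\hat\Psi(\tilde\beta)^{\otimes2}$.

*Step 4.* With $\hat\Theta=(\hat\Omega+K^{-1}\mathrm{Id})^{-1}\hat M$, let $\hat\beta$ solve the linear system $\hat\Theta^\top\mathbb P_n\hat\Psi(b)=0$. Put
$$
\hat V=(\hat\Theta^\top\hat M)^{-1}\hat\Theta^\top\hat\Omega\hat\Theta(\hat\Theta^\top\hat M)^{-1}.
$$

The output may be defined arbitrarily when an inverse does not exist. The use of undersmoothed fits from separate folds follows Newey and Robins (2018). Approaching the bound through a growing set of moments is also standard; see Donald et al. (2003).

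**Theorem 3.7 (Attainment).** *For every $\kappa'>0$,*
$$
\sqrt n\,\hat V^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,\mathrm{Id})
$$
*uniformly over the laws in $\mathcal P$ with $\Gamma_{\mathcal S}\succeq\kappa'\,\mathrm{Id}$. At every $P\in\mathcal P$ with $J_{\mathcal S}$ nonsingular,*
$$
\sqrt n(\hat\beta-\beta)=\sqrt n\,\mathbb P_nJ_{\mathcal S}^{-1}\psi_{\mathcal S}+o_P(1),\qquad \hat V\xrightarrow{p}J_{\mathcal S}^{-1},
$$
*and $\hat\beta$ is uniformly regular with limit $N(0,J_{\mathcal S}^{-1})$.*

Thus the bound of Theorem 3.5 is exact. The algorithm uses $\mathcal S$, but otherwise needs no knowledge of $\alpha_t$, $L$ or $\kappa$.

### 3.4 Comparison with Existing Estimators

The closest work on general links is Yu and Qian (2025), who give two asymptotically normal estimators of the excursion odds ratio. The first requires randomization to depend only on $S_t$. It also requires a product of two nuisance errors to be $o_P(n^{-1/2})$, which at standard regression rates means $\alpha_t>d_t/2$. The second allows general randomization and links, but away from the null it needs a correct parametric model for $m_{1t}$.

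Under model (1), Algorithm 1 allows any known randomization satisfying positivity and uses no parametric nuisance model. It is fully efficient when $\alpha_t>d_t/4$ for all $t$.

For the identity and log links the curvature is zero, and the estimators of Cheng et al. (2026) are valid without smoothness. The loss in Theorem 3.5 is specific to curved links.

## 4 Pointwise Efficiency

Giving up uniformity does not restore the information bound. Call an estimator *efficient at $P$* if $\sqrt n(\hat\beta-\beta)=\sqrt n\,\mathbb P_nJ^{-1}\psi+o_P(1)$ under $P$.

**Theorem 4.1.** *Let $P$ be interior, with $J_{\mathcal S}\ne J$. For each $t\notin\mathcal S$, suppose that $\nu_t$ has a bounded density and that $|\chi_t|$ is bounded away from zero $\nu_t$-almost everywhere. Then no estimator is efficient at every law of $\mathcal P$ in a neighborhood of $P$.*

**Corollary 4.2.** *Suppose $1/g'$ is not affine, every $f_t$ has first coordinate $1$, and $S_t$ is a function of $X_1,\dots,X_t$. Suppose some covariate distribution has $I_t\equiv1$, bounded moderator densities and nonsingular $\Gamma_{[T]}$. Then, for $L\ge1$ and all sufficiently small $\kappa$, an estimator that is efficient at every law of $\mathcal P$ exists if and only if $\alpha_t>d_t/4$ for all $t$.*

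## 5 Example: A Common Odds Ratio

Take $T=30$, $I_t\equiv1$, $p_t=1/2$ and a binary outcome. Let $S_t$ be the record through day $t$ of one continuous covariate, so that $d_t=t$. Assume a common log odds ratio $\beta$ and Lipschitz untreated risks, so that $\alpha_t=1$. Then $\mathcal S=\{1,2,3\}$.

Consider an interior law with independent uniform covariates, under which the risk given the history is a constant $\bar m_a$ in arm $a$, with $\bar m_0\ne\bar m_1$. By (6),
$$
J^{-1}=\frac{\sigma^2}{30},\qquad J_{\mathcal S}^{-1}=\frac{\sigma^2}{3},\qquad \sigma^2=\frac2{\bar m_1(1-\bar m_1)}+\frac2{\bar m_0(1-\bar m_0)}.
$$
Uniformly valid root-$n$ inference is possible. However, the best variance of a uniformly regular estimator is exactly ten times the information bound.

## 6 Discussion

For a curved link, the model restriction at a decision point is either fully usable or not usable at all by uniformly regular estimators, according to whether $\alpha_t>d_t/4$. Adding continuous moderators can therefore cost precision in a way that the information bound does not show.

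The results assume fixed $T$, bounded outcomes and a correct CEE model. All results after Section 3.1 also assume that the model is linear in $\beta$. The tuning of Algorithm 1 was chosen for the proof, and we have not studied its finite-sample behavior. We do not determine the minimax rate when $\mathcal S$ is empty. The results of Aronow and Lopatto (2026) on variance estimation suggest that this rate may depend on the regularity of the moderator density.

# Appendix

Appendix A derives the information bound, Appendix B proves the lower bounds, and Appendix C analyzes Algorithm 1.

## A The Information Bound

### A.1 Prescribing the Moderated Means

Let $\mathcal T$ be the orthogonal complement in $L_2(P)$ of the constants and of all variables $(A_t-p_t)q_t(H_t)$. For different $t$, these variables form mutually orthogonal closed subspaces. The projection on the $t$th subspace is $\mathbb E(\cdot\mid H_t,A_t)-\mathbb E(\cdot\mid H_t)$.

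Hence $Bh$ is the projection of every $W(h,q)$ on $\mathcal T$, and it equals $W(h,q)$ for some $q$. The projection on $\mathcal T$ preserves boundedness, so bounded functions are dense in $\mathcal T$.

Put $D_{at}\ell=\mathbb E_t\{(Z_{at}-m_{at})\ell\}$ and $D\ell=(D_{at}\ell)_{a,t}$. For $\ell\in\mathcal T$,
$$
\mathbb E(\ell\,Bh)=\sum_t\int h_t\,\mathbb E_t(\ell\rho_t)\,d\nu_t,\qquad
\mathbb E_t(\ell\rho_t)=g'(m_{1t})D_{1t}\ell-g'(m_{0t})D_{0t}\ell. \tag{A.1}
$$

Let $e_{at}=I_t1(A_t=a)\{Y_{t+1}-\mathbb E(Y_{t+1}\mid H_t,A_t)\}$. Given $\ell_0\in\mathcal T$ and functions $\Delta=(\Delta_{at}(S_t))_{a,t}$, define recursively
$$
\ell_t=\ell_{t-1}+\sum_ac_{at}e_{at},\qquad
c_{at}=\frac{\Delta_{at}(1+\mathbb E_t\ell_{t-1})-D_{at}\ell_{t-1}}{\sigma_{at}^2}. \tag{A.2}
$$
Write $\mathcal C(\ell_0,\Delta)=\ell_T$. Let $\dot{\mathcal C}(\ell_0,\Delta)$ be the result of the same recursion with the product $\Delta_{at}\mathbb E_t\ell_{t-1}$ omitted.

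**Lemma A.1.** *Let $s=\|\ell_0\|_\infty+\|\Delta\|_\infty$.*

*(i) The map $\dot{\mathcal C}$ is linear, takes values in $\mathcal T$, and is bounded in both $L_2$ and $L_\infty$. It satisfies $D\dot{\mathcal C}(\ell_0,\Delta)=\Delta$ and $\dot{\mathcal C}(\ell_0,D\ell_0)=\ell_0$.*

*(ii) For small $s$, we have $\|\mathcal C-\dot{\mathcal C}\|_\infty\le Cs^2$. Moreover, $1+\mathcal C(\ell_0,\Delta)$ is the $P$-density of a law with the given randomization probabilities and with moderated means exactly $m_{at}+\Delta_{at}$.*

*(iii) The map $\mathcal C$ is affine in each block $\Delta_t=(\Delta_{0t},\Delta_{1t})$ when the other arguments are fixed. For $s\le1$, its linear part has norm at most $C$ from $L_r(\nu_t)^2$ to $L_r(P)$, for $r=1,2$.*

*Proof.* The variable $c_{at}e_{at}$ has mean zero given $(H_t,A_t)$ and is $H_u$-measurable for $u>t$. It therefore lies in $\mathcal T$. Terms added after step $t$ affect neither $\mathbb E_t$ nor $D_{at}$. Also,
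$$
\mathbb E_te_{at}=0,\qquad D_{at}e_{a't}=1(a=a')\sigma_{at}^2.
$$
Consequently $\mathbb E_t\ell_T=\mathbb E_t\ell_{t-1}$ and $D_{at}\ell_T=D_{at}\ell_{t-1}+c_{at}\sigma_{at}^2$.

For the linear recursion, this gives $D\ell_T=\Delta$. If $\Delta=D\ell_0$, every $c_{at}$ is zero by induction. For (A.2), it gives
$$
\mathbb E_t\{(Z_{at}-m_{at}-\Delta_{at})(1+\ell_T)\}=0.
$$
Since $\ell_T\in\mathcal T$, the function $1+\ell_T$ integrates to one and is orthogonal to every $(A_t-p_t)q_t$. It is positive for small $s$. Thus it defines a law with the same randomization probabilities, and the last display identifies its means.

The operators $\mathbb E_t$ and $D_{at}$ are bounded from $L_r(P)$ to $L_r(\nu_t)$ for $1\le r\le\infty$. Also $|e_{at}|\le I_t$ and $\sigma_{at}^2\ge\kappa$. All the norm bounds follow by induction over the $T$ steps, with the omitted products being $O(s^2)$.

Finally, $\ell_{t-1}$ does not involve $\Delta_t$, step $t$ is affine in $\Delta_t$, and each later step is affine in its input. This proves (iii). ∎

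### A.2 Proof of Theorem 3.1

*Part (a).* The upper bound holds because $|\rho_t|\le CI_t$ and projections contract norms. For the lower bound, take $\ell=\dot{\mathcal C}(0,\Delta)$ with $\Delta_{0t}=0$ and $\Delta_{1t}=v(m_{1t})h_t$. By (A.1) and Lemma A.1,
$$
\|h\|^2=\mathbb E(\ell\,Bh)\le C\|h\|\,\|Bh\|.
$$
Thus $\mathbb E(Bh\,Bh')$ is an equivalent inner product on $\mathcal H_{\mathcal D}$. The Riesz theorem gives a unique $h^{\mathcal D}$ with $\mathbb E(Bh^{\mathcal D}Bh)=\langle f,h\rangle$ for all $h\in\mathcal H_{\mathcal D}$. By (A.1), this is (4).

Minimizing $\mathbb EW(h,q)^2$ over $q$ and completing the square gives (5). Equivalently,
$$
b^\top J_{\mathcal D}b=\sup_{0\ne h\in\mathcal H_{\mathcal D}}\frac{\langle h,f^\top b\rangle^2}{\|Bh\|^2}, \tag{A.3}
$$
with an empty supremum read as zero. This yields the comparison with $\Gamma_{\mathcal D}$.

*Part (b): $J^{-1}\psi$ is a gradient.* Take a submodel with density $L_\epsilon$, score $\ell$ and parameter derivative $\dot\beta$. Let $\Delta_{at}=m_{at}(P_\epsilon)-m_{at}$, chosen bounded by one, and let $x^2=\mathbb E(I_t\Delta_{at}^2L_\epsilon)$. Then
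$$
x^2=\mathbb E\{I_t\Delta_{at}(Z_{at}-m_{at})(L_\epsilon-1)\}.
$$
Write $L_\epsilon-1=2\sqrt{L_\epsilon}(\sqrt{L_\epsilon}-1)-(\sqrt{L_\epsilon}-1)^2$. The Cauchy–Schwarz inequality gives $x^2\le C(x|\epsilon|+\epsilon^2)$, so $x=O(\epsilon)$.

For bounded $h$ and $q$, a Taylor expansion of (1) now gives
$$
\mathbb E_{P_\epsilon}W(h,q)=\sum_t\mathbb E_{P_\epsilon}\big[I_th_t\{\gamma_t(S_t;\beta_\epsilon)-\gamma_t(S_t;\beta)\}\big]+O(\epsilon^2).
$$
Dividing by $\epsilon$ and taking limits yields $\mathbb E\{W(h,q)\ell\}=\langle h,f^\top\dot\beta\rangle$. By continuity this holds for all square-integrable $h$ and $q$. In particular, $\mathbb E(\psi\ell)=J\dot\beta$.

*Part (b): $\psi$ lies in the closure of the scores.* Fix $b$ and put $\ell^*=\psi^\top b$. Choose a bounded $\ell_0\in\mathcal T$ close to $\ell^*$, and bounded $\pi_t$ close to $D_{0t}\ell^*$, both in $L_2$. Apply Lemma A.1 with initial term $\epsilon\ell_0$ and target means
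$$
m_{0t}+\epsilon\pi_t,\qquad F\{m_{0t}+\epsilon\pi_t,\gamma_t(\cdot\,;\beta+\epsilon b)\}.
$$
This gives a submodel with score $\dot{\mathcal C}(\ell_0,\dot\Delta)$, where
$$
\dot\Delta_{0t}=\pi_t,\qquad\dot\Delta_{1t}=v(m_{1t})\{g'(m_{0t})\pi_t+f_t^\top b\}.
$$
By (4) and (A.1), $\dot\Delta$ is close to $D\ell^*$. The score is therefore arbitrarily close to $\dot{\mathcal C}(\ell^*,D\ell^*)=\ell^*$. A gradient in the closure of the scores is the efficient influence function. ∎

At an interior law of $\mathcal P$, the $\pi_t$ may be taken to be polynomials. These submodels then stay in $\mathcal P$ for small $\epsilon$, so $\mathcal P$ has the same information bound.

### A.3 Continuity

**Lemma A.2.** *If $P_n\to P$ in $\mathcal P$, then $\beta(P_n)\to\beta(P)$ and $J_{\mathcal D}(P_n)\to J_{\mathcal D}(P)$ for every $\mathcal D$.*

*Proof.* Let $\delta_n=\|dP_n/dP-1\|_\infty$. Conditional expectations of bounded variables change by $O(\delta_n)$ in essential supremum. So do $m_{at}$, $\sigma_{at}^2$, $\chi_t$ and $\rho_t$. Continuity of $\beta$ follows from
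$$
\beta=\Gamma_{[T]}^{-1}\sum_t\int f_t\{g(m_{1t})-g(m_{0t})\}\,d\nu_t.
$$
Computed under $P_n$, the norm of $W(h,q)$ is $\{1+O(\delta_n)\}\|W(h,q)\|+O(\delta_n)\|h\|$, uniformly in $h$ and $q$. Minimizing over $q$ and using Theorem 3.1(a) shows that $\|Bh\|$ changes by a factor $1+O(\delta_n)$. The inner product $\langle h,f^\top b\rangle$ changes by $O(\delta_n)\|h\|$. Now apply (A.3). ∎

## B Lower Bounds

We use two standard inequalities for a function $X$ of independent variables (Boucheron et al., 2013). Let $X^{(j)}$ be its value when the $j$th variable is replaced by an independent copy.

- The Efron–Stein inequality states that $\mathrm{Var}X\le\frac12\sum_j\mathbb E(X-X^{(j)})^2$.
- The bounded differences inequality states that if $|X-X^{(j)}|\le c_j$ always, then $\mathbb Ee^{s(X-\mathbb EX)}\le\exp(s^2\sum_jc_j^2/8)$.

### B.1 A Prior Supported on the Model

A *direction* consists of a bounded $\ell_0\in\mathcal T$, a vector $b$, polynomials $\pi_t$ and polynomials $u_t$. We require $u_t>0$ on the cube for $t\notin\mathcal S$, and $u_t=0$ for $t\in\mathcal S$. The *score* of the direction is $\ell=\dot{\mathcal C}(\ell_0,\dot\Delta)$, where
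$$
\dot\Delta_{0t}=\pi_t,\qquad\dot\Delta_{1t}=v(m_{1t})\{g'(m_{0t})\pi_t+f_t^\top b\}+\chi_tu_t. \tag{B.1}
$$

**Lemma B.1.** *Let $P$ be interior, and let $\nu_t$ have a bounded density for $t\notin\mathcal S$. Fix a direction with score $\ell$. For small $\epsilon>0$ there is a random interior law $P_U$, with density $1+\ell_U$ and parameter $\beta+\epsilon b$, such that:*

*(i) $\|\ell_U\|_\infty\le C\epsilon^{1/2}$ and $\|\mathbb E_U\ell_U-\epsilon\ell\|_\infty\le C\epsilon^{3/2}$;*

*(ii) the mixture $Q_n=\mathbb E_UP_U^n$ satisfies*
$$
\mathbb E_{P^n}(dQ_n/dP^n)^2\le\exp\big(n\|\mathbb E_U\ell_U\|^2+Cn^2\epsilon^4\big);
$$

*(iii) $\mathrm{Var}_U\{\mathbb E(\varphi\ell_U)\}\le C\epsilon^3\|\varphi\|^2$ for every $\varphi\in L_2(P)$.*

*The constant $C$ may depend on $P$ and the direction, but not on $\epsilon$ or $n$.*

*Proof.* For $t\notin\mathcal S$, cut the cube into $k_t=\lfloor(c_0\epsilon^{-2})^{1/d_t}\rfloor^{d_t}$ equal cells, with $c_0$ chosen below. Rescale a fixed smooth bump to obtain functions $\zeta_{tj}$ that equal one on cell $j$ and vanish outside the concentric cube of twice the side. Let the $U_{tj}$ be independent and uniform on $[0,2\pi]$, and put $\vartheta_t=\sum_jU_{tj}\zeta_{tj}$.

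At every $x$, some $\zeta_{tj}(x)$ equals one, so $\vartheta_t(x)$ is uniform modulo $2\pi$. Define
$$
m_{0t}^U=m_{0t}+\epsilon\pi_t+2\sqrt{\epsilon u_t}\cos\vartheta_t,\qquad
m_{1t}^U=F\{m_{0t}^U,f_t^\top(\beta+\epsilon b)\},
$$
omitting the cosine term for $t\in\mathcal S$. Set $\Delta^U=m^U-m$ and $\ell_U=\mathcal C(\epsilon\ell_0,\Delta^U)$. By Lemma A.1, $P_U$ satisfies (1) with parameter $\beta+\epsilon b$, and $\|\ell_U\|_\infty\le C\sqrt\epsilon$.

The bumps have bounded overlap, so derivatives of order $i$ of $\sqrt{u_t}\cos\vartheta_t$ are $O(k_t^{i/d_t})$. By interpolation, the cosine term has Hölder norm at most
$$
C\sqrt\epsilon\,k_t^{\alpha_t/d_t}\le C\sqrt\epsilon\,k_t^{1/4}\le Cc_0^{1/4}.
$$
Choose $c_0$ so that this is less than half of $L-\|m_{0t}\|_{(\alpha_t)}$. The other quantities constrained in Definition 3.3 change by $O(\sqrt\epsilon)$. Hence $P_U$ is interior for small $\epsilon$.

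(i) The cosine term has mean zero and second moment $2\epsilon u_t$. A Taylor expansion therefore gives $\mathbb E_U\Delta^U=\epsilon\dot\Delta+O(\epsilon^{3/2})$ uniformly. The blocks $\Delta_t^U$ are independent and $\mathcal C$ is affine in each, so
$$
\mathbb E_U\ell_U=\mathcal C(\epsilon\ell_0,\mathbb E_U\Delta^U)=\epsilon\ell+O(\epsilon^{3/2}).
$$

(ii) Let $U'$ be an independent copy of $U$, and put $X=\mathbb E(\ell_U\ell_{U'})$. The second moment in (ii) equals $\mathbb E_{U,U'}(1+X)^n$, which is at most $\mathbb E_{U,U'}e^{nX}$.

Changing one phase $U_{tj}$ changes $\Delta_t^U$ by $O(\sqrt\epsilon)$ on a set of $\nu_t$-measure $O(\epsilon^2)$. By Lemma A.1(iii), it changes $\ell_U$ by $O(\epsilon^{5/2})$ in $L_1$, and hence changes $X$ by $O(\epsilon^3)$. There are $O(\epsilon^{-2})$ phases, and $\mathbb E_{U,U'}X=\|\mathbb E_U\ell_U\|^2$. The bounded differences inequality proves (ii).

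(iii) Fix the phases at all times other than $t$. By Lemma A.1(iii), $\mathbb E(\varphi\ell_U)$ is a constant plus $\int z^\top\Delta_t^U\,d\nu_t$, for some function $z$ with $\|z\|\le C\|\varphi\|$. By the Cauchy–Schwarz inequality, the squared change caused by replacing $U_{tj}$ is at most
$$
C\epsilon^3\int_{\operatorname{supp}\zeta_{tj}}|z|^2\,d\nu_t.
$$
Sum over $j$ using bounded overlap, sum over $t$, and apply the Efron–Stein inequality. ∎

### B.2 Proof of Theorem 3.5

*Step 1: approximating the reduced efficient score.* Fix $b$ and put $\ell^*=\psi_{\mathcal S}^\top b$. By (4) and (A.1),
$$
D_{1t}\ell^*=v(m_{1t})\{g'(m_{0t})D_{0t}\ell^*+f_t^\top b\}+r_t,
$$
where $r_t\in L_2(\nu_t)$ and $r_t=0$ for $t\in\mathcal S$.

For $t\notin\mathcal S$, the products of $\chi_t$ with polynomials are dense in $L_2(\nu_t)$. Indeed, a function $z$ orthogonal to all of them has $z\chi_t=0$, and hence $z=0$. Choose a polynomial $u_t$ with $\chi_tu_t$ close to $r_t$. Write $u_t=u_t^+-u_t^-$, where both are strictly positive polynomials on the cube.

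Choose also a bounded $\ell_0\in\mathcal T$ close to $\ell^*$, and polynomials $\pi_t$ close to $D_{0t}\ell^*$. Let $\ell^+$ and $\ell^-$ be the scores of the directions $(\ell_0,b,\pi,u^+)$ and $(0,0,0,u^-)$. By (B.1) and Lemma A.1(i), $\ell^+-\ell^-$ can be made arbitrarily close to $\ell^*$ in $L_2$.

*Step 2: comparing two mixtures.* Fix $\eta>0$ and take $\epsilon=\eta/\sqrt n$. Let $L_n^\pm$ be the $P^n$-densities of the two mixtures from Lemma B.1. Jensen's inequality gives
$$
\mathbb E_{P^n}(L_n^+L_n^-)\ge\big[1+\mathbb E\{(\mathbb E_U\ell_U^+)(\mathbb E_U\ell_U^-)\}\big]^n\longrightarrow e^{\eta^2\mathbb E(\ell^+\ell^-)}.
$$
Together with Lemma B.1(ii), this yields
$$
\begin{aligned}
\limsup_n\mathbb E_{P^n}(L_n^+-L_n^-)^2
&\le e^{\eta^2\|\ell^+\|^2+C\eta^4}+e^{\eta^2\|\ell^-\|^2+C\eta^4}-2e^{\eta^2\mathbb E(\ell^+\ell^-)}\\
&=\eta^2\|\ell^+-\ell^-\|^2+O(\eta^4)\qquad\text{as }\eta\downarrow0.
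\end{aligned}
$$

*Step 3: an information inequality.* Let $\phi$ be a bounded function with a bounded continuous derivative. Uniform regularity applies along every choice of phases, so its convergence is uniform in $U$. The mean of $\phi\{\sqrt n\,a^\top(\hat\beta-\beta)\}$ therefore tends to $\mathbb E\phi(a^\top\Xi+\eta a^\top b)$ under the first mixture, and to $\mathbb E\phi(a^\top\Xi)$ under the second.

As in the Hammersley–Chapman–Robbins bound, the Cauchy–Schwarz inequality under $P^n$ gives
$$
\{\mathbb E\phi(a^\top\Xi+\eta a^\top b)-\mathbb E\phi(a^\top\Xi)\}^2
\le\mathrm{Var}\{\phi(a^\top\Xi)\}\,\{\eta^2\|\ell^+-\ell^-\|^2+O(\eta^4)\}.
$$
Divide by $\eta^2$, let $\eta\downarrow0$, and then let $\ell^+-\ell^-\to\ell^*$. We obtain
$$
\{\mathbb E\phi'(a^\top\Xi)\}^2(a^\top b)^2\le\mathrm{Var}\{\phi(a^\top\Xi)\}\;b^\top J_{\mathcal S}b. \tag{B.2}
$$
Taking $a=b\ne0$ and $\phi=\arctan$ shows that $J_{\mathcal S}$ is nonsingular.

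Next take $b=J_{\mathcal S}^{-1}a$ and $\phi(x)=R\arctan(x/R)$. This function is 1-Lipschitz, so $\mathrm{Var}\{\phi(a^\top\Xi)\}\le\mathrm{Var}(a^\top\Xi)$. Letting $R\to\infty$ proves the variance bound.

*Step 4: removing the curvature condition.* Under the last hypotheses of the theorem, use Lemma A.1 to keep each $m_{0t}$ fixed and shift the intercept by $\epsilon_j\to0$. This gives interior laws $P_j\to P$ with bounded moderator densities for $t\notin\mathcal S$. By avoiding countably many values of $\epsilon_j$, we ensure that $f_t^\top\beta+\epsilon_j\ne0$ almost everywhere. The curvature under $P_j$ is then nonzero almost everywhere, by (2).

Thus (B.2) holds at $P_j$, with the estimator's limit $\Xi_j$ at that law. Choose increasing $n_j$ such that the law of the normalized error under $P_j^{n_j}$ is within $1/j$ of that of $\Xi_j$ in the Prokhorov metric. Uniform regularity at $P$ gives $\Xi_j\xrightarrow{d}\Xi$. By Lemma A.2, (B.2) passes to the limit, and the end of Step 3 applies. ∎

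### B.3 Proofs of Theorem 4.1 and Corollary 4.2

Suppose $\hat\beta$ is efficient throughout a neighborhood of $P$. Let $\mathcal X^\circ$ be the set of interior laws $P'$ with $\|dP'/dP-1\|_\infty<\delta$. Let $\mathcal X$ be its closure, with densities viewed in $L_\infty(P)$.

For small $\delta$, the space $\mathcal X$ is complete and lies in that neighborhood. It is contained in $\mathcal P$, because Hölder balls are compact under uniform convergence and the other constraints are closed. By Lemma A.2 and its proof, every law in $\mathcal X^\circ$ satisfies the hypotheses of the theorem.

For integers $R\ge1$, define
$$
E_R=\Big\{P'\in\mathcal X:\ \sup_n\mathbb E_{P'}\min\big(1,\sqrt n\,|\hat\beta-\beta(P')|/R\big)\le\tfrac14\Big\}.
$$
These sets are closed. They cover $\mathcal X$, because efficiency implies tightness. By Baire's theorem, some $E_R$ contains a ball of $\mathcal X$ centered at a law in $\mathcal X^\circ$. Rename this center $P$, and let $\varphi=J^{-1}\psi$ at this law.

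Some $h_t^{[T]}$ with $t\notin\mathcal S$ is nonzero, since otherwise uniqueness in (4) would give $J=J_{\mathcal S}$. For the direction $(0,0,0,u)$ with score $\ell$, equations (A.1) and (B.1) give
$$
z:=\mathbb E(\varphi\ell)=J^{-1}\sum_{t\notin\mathcal S}\int h_t^{[T]}g'(m_{1t})\chi_tu_t\,d\nu_t.
$$
Differences of positive polynomials are dense, so $u$ can be chosen with $z\neq0$.

Apply Lemma B.1 with $\epsilon=\eta/\sqrt n$, now for a large fixed $\eta$. For large $n$, every $P_U$ lies in $E_R$ and has parameter $\beta$. Hence
$$
Q_n(\sqrt n\,|\hat\beta-\beta|\ge R)\le\tfrac14. \tag{B.3}
$$
By part (ii) of the lemma, $dQ_n/dP^n$ has bounded second moment. The expansion $\sqrt n(\hat\beta-\beta)=\sqrt n\,\mathbb P_n\varphi+o_P(1)$ therefore also holds under $Q_n$.

Given $U$, the variable $\sqrt n\,\mathbb P_n\varphi$ has total variance at most $2\mathbb E|\varphi|^2$ and mean $\sqrt n\,\mathbb E(\varphi\ell_U)$. By parts (i) and (iii), this mean tends to $\eta z$ in mean square. Thus
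$$
\limsup_n\mathbb E_{Q_n}|\sqrt n\,\mathbb P_n\varphi-\eta z|^2\le2\mathbb E|\varphi|^2.
$$
The right side does not depend on $\eta$. For large $\eta$, Chebyshev's inequality contradicts (B.3). This proves Theorem 4.1.

For the corollary, sufficiency is Theorem 3.7 with $\mathcal S=[T]$. For necessity, choose $\bar m_0,\bar m_1$ with $v'(\bar m_0)\ne v'(\bar m_1)$. Draw the covariates exogenously from the stated distribution. Given $H_t$ and $A_t=a$, let $Y_{t+1}$ be Bernoulli$(\bar m_a)$.

This law is interior for $L\ge1$ and small $\kappa$. It has constant nonzero curvature and satisfies $\mathbb E(\rho_t\mid H_t)=0$. If $\mathcal S\ne[T]$, formula (6) gives $J_{\mathcal S}\ne J$, and Theorem 4.1 applies. ∎

## C Asymptotic Normality of the Estimator

Throughout this appendix, $n$ is large and constants are uniform over the laws in $\mathcal P$ with $\Gamma_{\mathcal S}\succeq\kappa'\,\mathrm{Id}$. The formula for $\beta$ in the proof of Lemma A.2 shows that $\beta$ is bounded. Hence $m_{1t}=F(m_{0t},f_t^\top\beta)$ also has bounded Hölder norm.

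Fix $t\in\mathcal S$. Put $\varrho=\min(\alpha_t,\lfloor d_t/4\rfloor+1)/d_t$, or $\varrho=1$ if $d_t=0$. In both cases $\varrho>1/4$. The *design* of a fold is the collection of its values of $(S_t,I_t)$.

### C.1 Lemmas

**Lemma C.1.** *Consider any local fit in Step 1, before clipping. Given the design, its error at an accepted point $x$ is the sum of a bias of size at most $C\Lambda^{1/2}k^{-\varrho}$ and a centered term with fourth moment at most $C\lambda(x)^2$. Errors in different cells are conditionally independent. Moreover,*
$$
\mathbb E\,\nu_t\{x:x\text{ is not accepted}\}\le C/\Lambda.
$$

*Proof.* On each cell, $m_{at}$ is within $Ck^{-\varrho}$ of a polynomial that the weights reproduce. By (7), $\sum_i|\omega_i|\le(N\lambda)^{1/2}\le\Lambda^{1/2}$. This gives the bias bound. The centered term is a weighted sum of independent bounded variables, which gives the fourth moment. Different cells use different individuals.

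For the last claim we use exchangeability of leverages, as in Forster and Warmuth (2002). Condition on a cell containing $N$ sample points. Add an independent point $x$, indexed by $0$, from the same conditional distribution. Let $\Pi$ be the orthogonal projection in $\mathbb R^{N+1}$ onto the vectors of polynomial values at these points. Its trace is at most $C$, so $\mathbb E\Pi_{00}\le C/(N+1)$.

If $\Pi_{00}\le1/2$, the weights $\Pi_{0i}/(1-\Pi_{00})$ reproduce polynomials at $x$. Their sum of squares is $\Pi_{00}/(1-\Pi_{00})$. Thus $\min\{\lambda(x),1\}\le2\Pi_{00}$ in all cases. The threshold in (7) is at most one, so Markov's inequality bounds the rejection probability by
$$
\frac C\Lambda\Big\{\frac n{k(N+1)}+1\Big\}.
$$
The count $N$ in a cell $E$ is binomial, and hence
$$
\nu_t(E)\,\mathbb E(N+1)^{-1}\le C/n. \tag{C.1}
$$
Multiply the rejection probability by $\nu_t(E)$, take expectations, and sum over the at most $Ck$ cells. ∎

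**Lemma C.2.** *Let $R_t=w_t(\hat G_{1t}-\hat G_{0t}-f_t^\top\beta)-\rho_t$. For every nonrandom function $h(S_t)$ with $|h|\le1$,*
$$
\mathbb E\,\mathbb P_nR_t^2\le CK^2/\Lambda,\qquad \mathbb E|\mathbb P_n(hR_t)|\le CK(n\Lambda)^{-1/2}.
$$

*Proof.* It suffices to consider one evaluation fold. For one arm, drop the subscripts and write $\varepsilon=Z-m$, $\delta=m-\hat m$ and $\delta_l=\tilde m^{(l)}-m$. Since $y_l=\delta+\delta_l$,
$$
(Z-\hat m)(y_1+y_2)-y_1y_2=\varepsilon(y_1+y_2)+\delta^2-\delta_1\delta_2.
$$
Taylor's theorem gives
$$
\hat G-g(m)-g'(m)\varepsilon=s\,\varepsilon-\tfrac12g''(\hat m)\delta_1\delta_2+r. \tag{C.2}
$$
Here $|r|\le K|\delta|^3$, and
$$
s=g'(\hat m)-g'(m)+\tfrac12g''(\hat m)(y_1+y_2),\qquad |s|\le CK(|\delta|+|\delta_1|+|\delta_2|).
$$
By (1), $R_t$ equals $(w_t-I_t)\rho_t$ plus $w_t$ times the difference of (C.2) between the arms.

Clipping can only reduce $|\delta|$. By Lemma C.1, (7) and $\varrho>1/4$, the following bounds hold at accepted points, conditionally on the designs:
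$$
\mathbb E\delta^4\le\frac{C}{n^{2/3}\Lambda^4},\qquad
\mathbb E\delta_l^2\le\frac C{\Lambda^2},\qquad
(\mathbb E\delta_l)^2\le\frac{C}{\sqrt n\,\Lambda},\qquad
\mathrm{Var}\,\delta_l\le\frac{C\Lambda}{N_l+1}. \tag{C.3}
$$
Here $N_l$ is the cell count for fit $l$. The errors $\delta_1$ and $\delta_2$ are conditionally independent, $|\delta|\le1$, and $\mathbb E|w_t-I_t|\le C/\Lambda$. Every term of $R_t$ therefore has second moment at most $CK^2/\Lambda$. This proves the first bound.

Given the training folds, the terms $hR_t$ are independent and identically distributed over the evaluation fold. Their average differs from its conditional mean by at most $CK(n\Lambda)^{-1/2}$ in $L_1$. It remains to bound that conditional mean.

The terms $(w_t-I_t)\rho_t$ and $w_ts\varepsilon$ have conditional mean zero. By (C.3), the term $r$ contributes at most $CKn^{-1/2}\Lambda^{-3}$ in expectation. Up to a constant factor, the remaining contribution is
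$$
X=\int h\,w_t\,g''(\hat m)\,\delta_1\delta_2\,d\nu_t.
$$
Condition on the pilot fold and on the designs of the other two training folds. Then $hw_tg''(\hat m)$ is fixed, and (C.3) bounds the conditional mean of $X$ by $CKn^{-1/2}\Lambda^{-1}$. The contributions of the fine cells are independent, and
$$
\mathrm{Var}(\delta_1\delta_2)\le\mathrm{Var}(\delta_1)\,\mathbb E\delta_2^2+\mathrm{Var}(\delta_2)\,\mathbb E\delta_1^2.
$$
The conditional variance of $X$ is thus at most
$$
\frac{CK^2}\Lambda\sum_E\nu_t(E)^2\Big\{\frac1{N_1(E)+1}+\frac1{N_2(E)+1}\Big\}.
$$
By (C.1), its expectation is at most $CK^2/(n\Lambda)$. This proves the second bound. ∎

### C.2 Proof of Theorem 3.7

Let $\mathbf W=(W(h^j,q^j))_{j\le K}$, which has mean zero and bounded entries. Let $\Omega=\mathbb E\mathbf W^{\otimes2}$, and let $M$ be the matrix with rows $\langle h^j,f^\top\rangle$. Define
$$
\Theta=(\Omega+K^{-1}\mathrm{Id})^{-1}M,\qquad J^{(K)}=\Theta^\top M,\qquad
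\varphi_K=(J^{(K)})^{-1}\Theta^\top\mathbf W,\qquad V_K=\mathbb E\varphi_K^{\otimes2}.
$$

*Step 1: population quantities.* We have
$$
b^\top J^{(K)}b=\max_{\theta\in\mathbb R^K}\{2\theta^\top Mb-\theta^\top\Omega\theta-|\theta|^2/K\}.
$$
This is nondecreasing in $K$. By (5) and the density of the instruments, it tends to $b^\top J_{\mathcal S}b$ at each law. Using only the first $p$ coordinates of $\theta$ shows that $J^{(K)}\succeq c\,\mathrm{Id}$ uniformly.

Equation (4) gives $\mathbb E(\mathbf W\psi_{\mathcal S}^\top)=M$, so $\mathbb E(\varphi_K\psi_{\mathcal S}^\top)=\mathrm{Id}$. Also $\Theta^\top\Omega\Theta\preceq J^{(K)}$. Together with Theorem 3.1(a), these facts give
$$
\mathbb E(\varphi_K-J_{\mathcal S}^{-1}\psi_{\mathcal S})^{\otimes2}=V_K-J_{\mathcal S}^{-1},\qquad
c\,\mathrm{Id}\preceq J_{\mathcal S}^{-1}\preceq V_K\preceq(J^{(K)})^{-1}\preceq C\,\mathrm{Id}. \tag{C.4}
$$

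*Step 2: a uniform expansion.* Call a quantity *negligible* if it is uniformly $O_P(K^C\Lambda^{-1/2})$ for some constant $C$. Such quantities are uniformly $o_P(1)$, and they remain negligible after multiplication by any fixed power of $K$.

We have $\hat\Psi_j(\beta)-\mathbf W_j=\sum_{t\in\mathcal S}h_t^jR_t$. Lemmas C.1 and C.2 therefore show that
$$
\sqrt n\,\mathbb P_n\{\hat\Psi(\beta)-\mathbf W\},\qquad
\{\mathbb P_n|\hat\Psi(\beta)-\mathbf W|^2\}^{1/2},\qquad
\hat M-M
$$
are negligible. Also $\sqrt n\,\mathbb P_n\mathbf W=O_P(\sqrt K)$. The first $p$ rows of $M$ form $\Gamma_{\mathcal S}$, so $\tilde\beta-\beta$ is negligible.

The entries of $\mathbf W$ and $\partial_b\hat\Psi$ are bounded. The Cauchy–Schwarz and Chebyshev inequalities then show that $\hat\Omega-\Omega$ is negligible. Both ridge inverses have norm at most $K$. It follows that $\hat\Theta-\Theta$, $\hat\Theta^\top\hat M-J^{(K)}$ and $\hat V-V_K$ are negligible. Hence, uniformly,
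$$
\sqrt n(\hat\beta-\beta)=(\hat\Theta^\top\hat M)^{-1}\hat\Theta^\top\sqrt n\,\mathbb P_n\hat\Psi(\beta)=\sqrt n\,\mathbb P_n\varphi_K+o_P(1). \tag{C.5}
$$

*Step 3: conclusions.* We have $|\varphi_K|\le CK^C=o(\sqrt n)$, and (C.4) bounds the eigenvalues of $V_K$ above and below. The Lindeberg theorem therefore applies along every sequence of laws. This proves the uniform studentized limit.

At a fixed law, (C.4) gives $V_K\to J_{\mathcal S}^{-1}$ and $\varphi_K\to J_{\mathcal S}^{-1}\psi_{\mathcal S}$ in $L_2$. With (C.5), this proves the stated expansion and the consistency of $\hat V$.

Finally, let $P_n\to P$ in $\mathcal P$. Then $\Gamma_{\mathcal S}(P_n)$ is eventually bounded below. For fixed $K_0\ge p$ and large $n$,
$$
J_{\mathcal S}(P_n)^{-1}\preceq V_K(P_n)\preceq\{J^{(K_0)}(P_n)\}^{-1}.
$$
The left side tends to $J_{\mathcal S}(P)^{-1}$ by Lemma A.2. The right side tends to $\{J^{(K_0)}(P)\}^{-1}$, because it involves finitely many moments that are continuous in the law. Letting $K_0\to\infty$ shows that $V_K(P_n)\to J_{\mathcal S}(P)^{-1}$. By (C.5) and the Lindeberg theorem, $\hat\beta$ is uniformly regular at $P$ with limit $N(0,J_{\mathcal S}^{-1})$. ∎
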